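# A Short Proof of the Threshold Structure of Optimal Video Streaming over Memoryless Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an Access Point (AP) that streams video to clients with finite buffers, choosing the quality and power of each transmission. Outages, outage-periods, quality loss and power carry nonnegative costs. Channel statistics are fixed, and raising the power or lowering the quality never makes delivery less likely. The main theorem of Singh and Kumar states that each client has a threshold policy that is Blackwell optimal and average-cost optimal. We prove it by comparing the Bellman equation at two buffer levels, without value iteration or coupling. We then recover their decentralized solution under a positive average power budget, with at most one client randomizing. A Blackwell optimal threshold policy also exists under i.i.d. fading. Two examples show that the threshold structure can fail for finite horizons and for Markov fading.

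## I. Introduction

A client whose playback buffer is running low should be willing to spend more power, or accept poorer video, to get its next packet through. Singh and Kumar [1] turned this into a theorem about a Markov Decision Process (MDP) which penalizes both the time spent in outage and the number of outage-periods. The second penalty is the delicate one. A client that is already in outage has paid it, so an empty buffer can be cheaper than a nearly empty one.

The proof in [1], which reappears in [2], is an induction on the time horizon. Each step uses the threshold structure of the previous stage, compares the optimal actions in four states, and treats the lowest buffer levels by a separate coupling argument. Reference [3] develops the model further and supplies the randomization needed to meet a power constraint. Bura et al. [4] obtain thresholds in a related two-action model, again from monotonicity of value differences.

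We work directly with the infinite-horizon discounted problem. The value of a delivery at buffer level $x+1$ is at most the discount factor times an average of its values at level $x$ and at a level above $x$. Hence it cannot have a last point of increase to a positive value. This is Lemma 2, and it replaces the whole induction. It uses one optimal action, and it never uses the Bellman equation of the empty buffer. It also repairs the argument of [1], whose finite-horizon lemma is false as stated (Section VI).

Several ingredients are borrowed. The cancellation obtained by using one action in two states underlies [1, Lemma 2]. Arguing along the states rather than the horizon, for a queue that moves down one step at a time, is in the spirit of Stidham and Weber [5] and George and Harrison [6]. The passage from monotone values to monotone actions is the usual exchange argument [7]. Lemma 1 is standard and goes back to Blackwell [8]. Mixing two policies that are optimal at one price follows Beutler and Ross [9].

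## II. System Description

We use the model of [1]. Time is slotted and there are $N$ clients. All parameters may depend on the client $n$, and we drop this subscript when discussing one client.

The state of a client is its remaining play time $l(t)\in\{0,1,\ldots,B\}$. A packet holds $T$ slots of video, where $1\le T\le B$. An action $u=(q,E)$ consists of a quality $q\in\{1,\ldots,Q\}$, with $1$ the best, and one of $M$ power levels $0=\hat E_1<\cdots<\hat E_M$. Given the past and the current actions, the transmission succeeds with probability $P(u)\in[0,1]$. We assume that $P(q,E)$ is nondecreasing in each argument and that $P(q,0)=0$. We call $(1,0)$ the *idle* action.

Success and failure take level $x$ to

$$
\mathcal S(x)=\begin{cases}(x-1)^++T,& x\le B-T+1,\\ x-1,& x>B-T+1,\end{cases}
\qquad \mathcal F(x)=(x-1)^+,
$$

respectively. Thus a packet that does not fit in the buffer is discarded.

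## III. Problem Formulation

A slot in outage costs $1$, a move from level $1$ to level $0$ costs $\lambda_O\ge0$, and a delivery of quality $q$ costs $\lambda_q\ge 0$. The expected cost of a slot is therefore

$$
c(x,u)=1(x=0)+\lambda_O1(x=1)\,(1-P(u))+\lambda_qP(u).
$$

Fix the initial buffer levels. For a policy $\pi$, possibly randomized and history dependent, let

$$
A(\pi)=\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_n\sum_{s<t}c_n(l_n(s),u_n(s)),\qquad
W(\pi)=\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_n\sum_{s<t}E_n(s).
$$

Given a power budget $\bar E>0$, the *Primal MDP* is

$$
\text{minimize } A(\pi)\quad\text{subject to}\quad W(\pi)\le\bar E. \tag{1}
$$

## IV. The Dual MDP

For a price $\lambda_E\ge0$, the Lagrangian and the dual function are

$$
\mathcal L(\pi,\lambda_E)=A(\pi)+\lambda_E\,(W(\pi)-\bar E),\qquad G(\lambda_E)=\inf_\pi\mathcal L(\pi,\lambda_E).
$$

Write $k(x,u)=c(x,u)+\lambda_EE$ for the cost of a slot including power. Since $\limsup\geq\liminf$ and $\liminf$ is superadditive,

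$$
\mathcal L(\pi,\lambda_E)\ge\sum_n\liminf_{t\to\infty}\frac1t\,\mathbb E\sum_{s<t}k_n(l_n(s),u_n(s))-\lambda_E\bar E. \tag{2}
$$

## V. Single Client Problem

The single client problem is to minimize one term of the sum in (2). We denote a solution by $\pi^\star_n(\lambda_E)$.

Call a policy *pure* if it is stationary and deterministic. For $\beta\in(0,1)$, let $V_\beta(x)$ be the least value of $\mathbb E\sum_{t\ge0}\beta^tk(l(t),u(t))$ from level $x$. A policy is *$\beta$-optimal* if it attains $V_\beta(x)$ for all $x$. It is *Blackwell optimal* if it is $\beta$-optimal for all $\beta$ in some interval $(\hat\beta,1)$.

We use two textbook facts about finite MDPs [10, Chs. 6 and 8].

1. $V_\beta$ satisfies the Bellman equation, and a pure policy is $\beta$-optimal exactly when it attains the minimum in that equation in every state.
2. The average cost of a pure policy exists as a limit. It equals the limit, as $\beta\uparrow1$, of $1-\beta$ times the discounted cost.

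The next lemma holds for every finite MDP. We include its proof for completeness.

**Lemma 1.** *There is a $\hat\beta\in(0,1)$ such that every pure policy that is $\beta$-optimal for one $\beta\in(\hat\beta,1)$ is Blackwell optimal. A pure Blackwell optimal policy minimizes the $\liminf$ average cost from every state, even among policies that observe the other clients.*

*Proof.* There are finitely many pure policies and states. The discounted costs solve linear systems with coefficients affine in $\beta$, so they are rational functions of $\beta$. On some interval $(\hat\beta,1)$, each difference of two of them is therefore identically zero or of constant sign. This gives the first claim.

Let $J(x)$ be the average cost of a pure Blackwell optimal policy. Then $\varepsilon_\beta:=\max_x|(1-\beta)V_\beta(x)-J(x)|\to0$ as $\beta\uparrow1$. Under any policy started at $x$, the Bellman equation gives

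$$
\mathbb E\,k(l(t),u(t))\ge \mathbb EV_\beta(l(t))-\beta\,\mathbb EV_\beta(l(t+1)).
$$

Multiplying by $1-\beta$ and letting $\beta\uparrow1$ shows that $\mathbb EJ(l(t))$ is nondecreasing in $t$. So the right side is at least

$$
\mathbb EV_\beta(l(t))-\mathbb EV_\beta(l(t+1))+J(x)-\varepsilon_\beta .
$$

Averaging over $t$, the $\liminf$ average cost is at least $J(x)-\varepsilon_\beta$. Now let $\beta\uparrow1$. ∎

## VI. Threshold Structure of the Optimal Policy for the Single Client Problem

Fix $\beta\in(0,1)$ and write $V=V_\beta$. As in [1], the Bellman equation can be arranged as

$$
V(x)=1(x=0)+\lambda_O1(x=1)+\beta V(\mathcal F(x))+\min_u\{C(u)-P(u)D(x)\}, \tag{3}
$$

where $C(u)=\lambda_EE+\lambda_qP(u)\ge0$ is the cost of the action and

$$
D(x)=\lambda_O1(x=1)+\beta\,[V(\mathcal F(x))-V(\mathcal S(x))] \tag{4}
$$

is the value of a delivery. The idle action has $C=P=0$. Also, $D(x)=0$ for $x>B-T+1$.

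**Definition 1.** Let a pure policy use the action $u_x$ at level $x$.

- It is of *threshold-type* [1] if, whenever $1\le y\le x$ and $u_x=(q,E)$, the action $u_y$ is neither $(q',E)$ with $q'<q$ nor $(q,E')$ with $E'<E$.
- It is *ordered* if it idles above level $B-T+1$ and, whenever $1\le y<x$, either $u_y=u_x$ or $P(u_y)>P(u_x)$.

An ordered policy is of threshold-type, because lowering $q$ or $E$ changes the action without raising $P$.

**Lemma 2.** *The function $d(x)=\max\{D(x),0\}$ is nonincreasing on $\{1,\ldots,B\}$.*

*Proof.* Otherwise, take the largest $x\ge1$ with $d(x)<d(x+1)$. Then $\delta:=D(x+1)>0$. Hence $x+1\le B-T+1$, and $z:=x+T$ lies in $\{x+1,\ldots,B\}$. By the choice of $x$, both $D(x)$ and $D(z)$ are at most $\delta$.

Let $u$ attain the minimum in (3) at $z$, and put $p=P(u)$. Using $u$ at both $x$ and $z$ gives

$$
\begin{aligned}
V(x)&\le\lambda_O1(x=1)+\beta V(x-1)+C(u)-pD(x),\\
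V(z)&=\beta V(z-1)+C(u)-pD(z).
\end{aligned}
$$

Since $x-1=\mathcal F(x)$ and $z-1=\mathcal S(x)$, subtraction yields

$$
V(x)-V(z)\le(1-p)D(x)+pD(z)\le\delta. \tag{5}
$$

But (4) at level $x+1$ reads $\delta=\beta\,[V(x)-V(z)]$. So $0<\delta\le\beta\delta$, a contradiction. ∎

The next lemma is needed only for the running time in Theorem 1. We count arithmetic operations, with $M$ and $Q$ fixed.

**Lemma 3.** *The average costs of all ordered policies, from all initial levels, can be computed in time $O(B^{MQ})$.*

*Proof.* An ordered policy is determined by $u_0$ and by the number of levels in $\{1,\ldots,B\}$ assigned to each of the $MQ$ actions. These numbers sum to $B$, so there are $O(B^{MQ-1})$ candidates. It suffices to evaluate each in time $O(B)$.

Put $p_x=P(u_x)$. Let $a$ be the largest $x\geq1$ with $p_x=1$, or $a=0$ if there is none. The chain cannot leave $\{a,\ldots,B\}$. An invariant law $\mu$ on this set balances the flows across each cut:

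$$
(1-p_x)\,\mu(x)=\sum_{y:\ a\le y<x\le\mathcal S(y)}p_y\,\mu(y),\qquad a<x\le B.
$$

These equations determine $\mu$ recursively, up to normalization. The recursion takes time $O(B)$, since each term enters and leaves the sum at most once as $x$ increases. The average cost from every level in the set is $\sum_x\mu(x)k(x,u_x)$.

Since the policy is ordered, $p_x=1$ for $1\le x<a$. So a level $x<a$ is either absorbing, with average cost $k(x,u_x)$, or is eventually left for $\mathcal S(x)>x$, whose average cost it shares. One downward pass handles these levels. ∎

We can now prove [1, Theorem 1].

**Theorem 1.** *In the model of Sections II and III, for every price $\lambda_E\ge0$, the single client problem has an ordered policy that is Blackwell optimal and is average-cost optimal from every initial level. In particular, the average-cost solution $\pi_n^\star(\lambda_E)$ can be taken to be of threshold-type. For fixed $M$ and $Q$, such a solution can be found in time $O(B^{MQ})$ by comparing the costs of the ordered policies.*

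*Proof.* Fix $\beta\in(\hat\beta,1)$, with $\hat\beta$ as in Lemma 1. List the actions in any order that begins with the idle action. Let $u_x$ be the first action that minimizes $C(u)-P(u)d(x)$.

If $D(x)>0$, then $u_x$ attains the minimum in (3). If $D(x)\le0$, as happens for all $x>B-T+1$, then $u_x$ is idle. It again attains the minimum in (3), because $C(u)-P(u)D(x)\ge0$ for all $u$. So the policy is $\beta$-optimal. By Lemma 1, it is Blackwell optimal and average-cost optimal.

Let $1\le y<x$ and $u_y\ne u_x$. Then

$$
\begin{aligned}
C(u_x)-P(u_x)d(x)&\le C(u_y)-P(u_y)d(x),\\
C(u_y)-P(u_y)d(y)&\le C(u_x)-P(u_x)d(y).
\end{aligned}
$$

At least one inequality is strict, since otherwise each action would precede the other in the list. Adding them gives

$$
\big(P(u_y)-P(u_x)\big)\big(d(y)-d(x)\big)>0.
$$

By Lemma 2 the second factor is nonnegative, so $P(u_y)>P(u_x)$. Thus the policy is ordered.

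Finally, use Lemma 3 to select an ordered policy whose average costs have the least sum over initial levels. Since some ordered policy is optimal from all levels at once, so is the selected one. ∎

**Remark 1.** The infinite horizon is essential. Take $T=1$, $B=2$, $Q=1$, power levels $0$ and $1$, $P(1,1)=1/2$, $\lambda_1=0$, $\lambda_E=2$ and $\lambda_O=6$. The optimal one-slot costs at levels $0,1,2$ are $1,5,0$. With two slots to go, the value of a delivery is therefore $6-4\beta$ at level $1$ and $5\beta$ at level $2$. Transmitting is better than idling exactly when this value exceeds $4$. For $\beta>4/5$, the optimal policy thus idles at level $1$ and transmits at level $2$. So the finite-horizon monotonicity asserted in [1, Lemma 3] and [2, Lemma 4] fails, although the theorem drawn from it is true.

## VII. Solution of Primal MDP

Let $J_n(\lambda_E)$ be the optimal average cost of client $n$ from its initial level. Let $\Sigma$ be the finite set of policies $\sigma=\otimes_n\sigma_n$ in which every client follows an ordered policy.

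**Lemma 4.** *For $\lambda_E\geq0$,*

$$
G(\lambda_E)=\sum_nJ_n(\lambda_E)-\lambda_E\bar E=\min_{\sigma\in\Sigma}\mathcal L(\sigma,\lambda_E).
$$

*A policy $\sigma\in\Sigma$ attains the minimum exactly when each $\sigma_n$ attains $J_n(\lambda_E)$.*

*Proof.* By Lemma 1, the $n$-th term in (2) is at least $J_n(\lambda_E)$ under every policy. For $\sigma\in\Sigma$ all the limits exist, so (2) is an equality. By Theorem 1, some $\sigma\in\Sigma$ attains every $J_n(\lambda_E)$. ∎

The following is [1, Theorem 2], with the choice among optimal single client policies made explicit.

**Theorem 2.** *Let $\bar E>0$ and fix the initial levels. There are a price $\lambda_E^\star\ge0$ and single client solutions $\pi_n^\star(\lambda_E^\star)$ whose product $\pi^\star$ solves (1), with*

$$
A(\pi^\star)=G(\lambda_E^\star)=\max_{\lambda_E\ge0}G(\lambda_E).
$$

*Every client follows an ordered policy, except that one client may choose between two ordered policies by a coin toss at time $0$.*

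*Proof.* By Lemma 4, $G$ is the minimum of finitely many affine functions, with slopes $W(\sigma)-\bar E$. Always idling gives a negative slope, so $G$ has a maximizer $\lambda_E^\star\geq 0$. Some $\sigma\in\Sigma$ attaining the minimum there has $W(\sigma)\le\bar E$, or else $G$ would increase to the right. If $\lambda_E^\star=0$ or $W(\sigma)=\bar E$, take $\pi^\star=\sigma$.

Otherwise, looking to the left gives a minimizer $\sigma'\in\Sigma$ with $W(\sigma')\ge\bar E$. Change $\sigma$ into $\sigma'$ one client at a time. By Lemma 4, every intermediate policy is a minimizer. Some two consecutive ones have $W<\bar E$ and $W\geq\bar E$ respectively. Let the client in which they differ toss a coin between them, with the bias chosen so that the resulting policy has $W(\pi^\star)=\bar E$.

In either case $\pi^\star$ is feasible, and $A(\pi^\star)=\mathcal L(\pi^\star,\lambda_E^\star)=G(\lambda_E^\star)$. Every feasible $\pi$ has $A(\pi)\ge\mathcal L(\pi,\lambda_E^\star)\ge G(\lambda_E^\star)$, so $\pi^\star$ is optimal. ∎

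**Remark 2.** The choice among solutions matters: as observed in [3], an arbitrary product of them may violate the budget. If the client that tosses the coin has $P(u)<1$ for all $u$, the toss can be replaced by stationary randomization. Let $\mu$ be the corresponding mixture of its two invariant state-action laws. At level $x$, choose $u$ with probability proportional to $\mu(x,u)$, and idle if $x$ has no mass. Then $\mu$ is invariant. It is the only invariant law, since level $0$ is reachable from every level, so the average cost and power are unchanged.

## VIII. Fading Channels

Now let the client observe a channel condition $j$, from a finite set, before acting. The success probability $P_j(u)$ satisfies the assumptions of Section II for each $j$, and $C_j(u)=\lambda_EE+\lambda_qP_j(u)$.

Suppose first that the conditions are i.i.d. with law $\nu$. Put $V(x)=\sum_j\nu_jV(x,j)$ and define $D$ by (4). Then $V(x,j)$ equals the right side of (3), with $C_j,P_j$ in place of $C,P$. In the proof of Lemma 2, take an optimal action $u^j$ at each state $(z,j)$ and average over $j$. This gives (5) with $p=\sum_j\nu_jP_j(u^j)$, so Lemma 2 holds. The construction in Theorem 1, applied for each $j$, then yields a Blackwell optimal and average-cost optimal policy that is of threshold-type in every channel condition.

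An extension to arbitrary finite Markov fading is outlined in [1], but the same conclusion can fail there. Take $T=2$, $B=3$, $Q=1$, power levels $0,1,6$, $\lambda_1=0$, $\lambda_E=1/2$ and $\lambda_O=2$. Let the condition cycle through $1,2,3,4$. Any positive power succeeds surely in condition $1$, power $6$ succeeds surely in condition $2$, and all other attempts fail. Write states as $(x,j)$.

- From $(2,2)$, using power $6$ in condition $2$ and power $1$ in condition $1$ avoids all outages, at a cost of $7/2$ per cycle. A pure policy that does not use power $6$ at $(2,2)$ reaches $(0,1)$ and returns there every cycle. It pays at least $4$, $9/2$ or $7$ per cycle, according as it delivers no packet, one in condition $1$, or one in condition $2$. So a pure Blackwell optimal policy uses power $6$ at $(2,2)$.
- From $(1,2)$, every policy reaches $(0,1)$ after three slots. Over these slots, idling costs $2+\beta+\beta^2$. Starting with power $6$ costs at least $3+2\beta^2$, which is larger, and power $1$ is wasted. So a pure Blackwell optimal policy idles at $(1,2)$.

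Hence no pure Blackwell optimal policy is of threshold-type in condition $2$.

## IX. Concluding Remarks

For fixed or i.i.d. channel conditions, the threshold structure follows from the single inequality (5) and the fact that $\beta<1$. The argument needs the same function $D$ on both sides of the comparison. With a finite horizon or with Markov fading, $D$ changes from one slot to the next, and the examples show that the structure itself can then be lost.
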